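# The Need to Guess: Negative Counterexamples in Learning Monotone DNF with an Incomplete Membership Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a reliable membership oracle, monotone DNF formulas can be learned using hypotheses that always imply the target. With the incomplete oracle of Angluin and Slonim, which leaves a random fraction $p$ of the sample space unclassified, efficient algorithms guess terms and rely on negative counterexamples to remove wrong guesses. We determine how many negative counterexamples are needed. For fixed $p$, $m$ terms and $n\ge m^{1/r}$ variables, the optimal running time of a learner allowed fewer than $m^{1-1/r^2}$ of them is $m^{\Theta((\log\log m)/r)}$, up to polynomial factors. In particular, when $m$ and $n$ are polynomially related, learning with no negative counterexamples takes time $n^{\Theta(\log\log n)}$, and the fewest achievable in polynomial time is $m^{1-\Theta(1/(\log\log m)^2)}$. The lower bounds are unconditional and allow unlimited membership queries and arbitrary hypotheses.

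**Keywords:** concept learning, imperfect teachers, monotone DNF formulas, one-sided error, mistake bounds, hypergraph containers

## 1. Introduction

Suppose that a program is being taught which combinations of documents entitle an applicant to a permit. An extra document never hurts, so the rule is monotone. The program may ask a clerk about imaginary applications, and its decisions on real ones are audited. Its two kinds of mistakes have very different costs: a wrongful refusal is put right on appeal, but a wrongful grant may do lasting harm. If the clerk can answer every question, the program need never grant a permit wrongly. After each successful appeal it asks which documents were really needed, and it adds exactly that combination to its rule. Now suppose that the clerk has no answer to one question in a hundred. Must the program sometimes grant a permit on a guess, and how often must it guess wrong?

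This paper answers both questions for monotone DNF formulas. Any constant rate of missing answers forces an efficient learner to guess wrong nearly as many times as the target has terms. The number of wrong guesses can be lowered, all the way to zero, at a price in running time, and we determine that price up to a constant factor in the exponent.

### 1.1. Related Work

Valiant (1984) and Angluin (1988) learn $m$-term, $n$-variable monotone DNF formulas from a reliable teacher, using hypotheses made up of terms of the target. Angluin and Slonim (1994) introduce the incomplete membership oracle, whose answers are missing with probability $p=1-\epsilon$. Their algorithm makes an expected $O(mn^2)$ queries for $p\le\frac12$, and $mn^{O(\log(1/\epsilon))}$ for small $\epsilon$. It treats unanswered vectors as terms until counterexamples refute them. Simon (2004) matches the efficiency of the classical algorithm with as many as 60% of the answers missing, and Bshouty and Eiron (2002) obtain $O((mn/\epsilon)^2)$ expected queries for every $\epsilon$. These bounds count all queries together. We know of no earlier lower bound on negative counterexamples in this model, and of no polynomial time algorithm that receives $o(m)$ of them. Simon (2004) and Feldman and Shah (2009) separate incomplete from reliable oracles using specially constructed classes.

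Learning without false positives is part of Valiant's original model, which Hanneke, Mehrotra, Velegkas and Zampetakis (2026) revisit. Helmbold, Littlestone and Long (2000) trade false positives against false negatives, and Sayedi, Zadimoghaddam and Blum (2010) trade mistakes against abstentions. Neither trade-off involves a membership oracle.

Our algorithm borrows from the container method (Kleitman and Winston, 1982; Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015). Measuring a hypergraph by its squared degrees comes from Balogh and Samotij (2020), and testing sets of vertices rather than single vertices from Campos and Samotij (2024). We prove the version that we need. Intersecting positive examples is also an old device, used for instance by Angluin, Frazier and Pitt (1992) and by Bshouty and Eiron (2002).

### 1.2. Overview of the Model

We use the model of Angluin and Slonim. A target $h_*$ is fixed first. Each vector is then declared *blind* independently with probability $p$; the other vectors are *answered*. A membership query returns "I don't know" on a blind vector and the correct classification on an answered one. An equivalence query with hypothesis $h$ returns "correct" or a vector $x$ with $h(x)\ne h_*(x)$. The counterexample is *negative* if $h_*(x)=0$ and *positive* otherwise. The learner *finishes* when it is told "correct".

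We count the negative counterexamples separately. When a learner is converted to a predictor in the manner of Littlestone (1988), they become its false positive predictions.

### 1.3. Discussion of the Model

The learner is given an upper bound $m$ on the number of terms. Our results are insensitive to the other usual choices. The lower bounds hold for randomized learners with arbitrary hypotheses, unlimited computation and unlimited membership queries. They use an equivalence oracle that returns the first counterexample in a fixed order, and so knows nothing of the blind vectors. The algorithms are deterministic, use monotone DNF hypotheses, and work however the counterexamples are chosen.

### 1.4. The Importance of Negative Counterexamples

Fix $p$, let $r$ be an integer between $1$ and $\log\log m$, and allow the learner fewer than $m^{1-1/r^2}$ negative counterexamples. We show that time

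$$(mn)^{O(1)}\,m^{O((\log\log m)/r)}$$

suffices (Theorem 8). We also show that $m^{(1-o(1))(\log\log m)/r-1}$ equivalence queries are necessary when $n\ge m^{1/r}$ (Theorem 11). The value $r=1$ forbids negative counterexamples altogether, and $r=\lfloor\log\log m\rfloor$ gives polynomial time with $o(m)$ of them. Corollary 14 covers every budget and every $n$.

For learners that receive no negative counterexamples, we also find the leading constant and the dependence on $\epsilon$. For $n\le m\le n^{O(1)}$, the optimal number of equivalence queries is $n^{(1+o(1))(\log(1/\epsilon)+\log\log n)}$ (Theorem 13). Thus the exponent $\log(1/\epsilon)$ in the bound of Angluin and Slonim, which Bshouty and Eiron removed, is unavoidable for such learners.

## 2. Preliminaries

We identify a vector with the set of its coordinates equal to 1, and a term with the least vector satisfying it. A vector is *positive* if it contains a minterm of $h_*$, and *negative* otherwise. Subsets of negative vectors are negative. The *parents* of a vector are obtained by adding one element to it, and its *children* by deleting one. Logarithms are to base 2, except for $\ln$.

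We use the procedure **Reduce**$(v,d)$ of Angluin and Slonim. It repeatedly replaces $v$ by a vector that is answered "yes" and is obtained by deleting between 1 and $d$ elements of $v$. When there is none, it returns $v$. It makes $O(n^{d+1})$ queries, and its output is positive if its input is.

In Sections 3 to 5, $p\in(0,1)$ is fixed, $mn$ is sufficiently large in terms of $p$, and $r$ is an integer with $1\le r\le\log\log m$. We put

$$\ell=\log(mn),\qquad g=\lceil \ell^{2/3}\rceil,\qquad k=\lceil 2\log \ell\rceil,$$

$$s=8^{r+2}\left\lceil \ell^2+3\cdot4^g m^{1/r^2}\right\rceil,\qquad w=4(2s)^{r+1}.$$

Note that $k\le g$.

## 3. Using Incomplete Membership Queries

We first show that there is no large blind region close to a minterm. Call a vector *near* if it is within Hamming distance $2g$ of a minterm.

**Lemma 1** *With probability at least $1-1/(mn)$, all of the following hold.*

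1. *If $t$ is a minterm, $v\supseteq t$ and $|v\setminus t|>g$, then some vector obtained from $v$ by deleting three elements of $v\setminus t$ is answered.*
2. *If $v$ is near and $S\subseteq v$ has $k$ elements, then $v\setminus S'$ is answered for some nonempty $S'\subseteq S$.*
3. *If a near vector has at least $\ell^2$ negative parents, then one of them is answered.*

**Proof:** There are at most $mn^j\le2^{j\ell}$ pairs $(t,v)$ with $|v\setminus t|=j$. For $j>g$, each violates (1) with probability $p^{\binom j3}\le p^{j\ell^{4/3}/27}$. The sum over $j$ is $o(2^{-\ell})$.

There are at most $m(n+1)^{2g}$ near vectors and at most $n^k$ sets $S$. So (2) and (3) comprise $2^{O(\ell^{5/3})}$ conditions, each of which fails with probability at most $p^{\ell^2-1}$. This total is also $o(2^{-\ell})$. ■

We call the oracle *good* if these properties hold. The analysis of the algorithm uses no further randomness.

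The learner will keep a list $L$ of vectors, called *candidates*, that it suspects of being positive. The next procedure either moves a positive vector close to every candidate below it, or refutes a candidate.

```
Settle(v):
    v = Reduce(v, 3)
    If some c in L has c ⊆ v and |v \ c| ≥ k then
        Let S consist of k elements of v \ c
        For each nonempty S' ⊆ S
            If membership-query(v \ S') = "yes" then
                Return Settle(v \ S')
            Endif
        Endfor
        Discard c and return no vector
    Endif
    Return v
End.
```

**Lemma 2** *Suppose the oracle is good and the input to* **Settle** *is positive. Then* **Settle** *either discards a negative candidate, or returns a positive subset $v$ of its input such that*

*(a) $|v\setminus t|\le g$ for every minterm $t\subseteq v$, and*

*(b) $|v\setminus c|<k$ for every candidate $c\subseteq v$.*

**Proof:** Each recursive call has a smaller positive argument. By Lemma 1(1), the output of **Reduce** satisfies (a), and so it is near. If none of the vectors $v\setminus S'$ is answered "yes", then by Lemma 1(2) one is answered "no". That vector contains $c$, so $c$ is negative. Condition (b) is tested before $v$ is returned. ■

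We next bound the number of vectors that can satisfy (b). For $c\in L$ and a coordinate $e\notin c$, let

$$E(c,e)=\{c'\in L:\ c'\setminus c=\{e\}\}.$$

These are the candidates that could account for the parent $c\cup\{e\}$ being positive if $c$ turns out to be negative. For fixed $c$, the sets $E(c,e)$ are pairwise disjoint. Given a set $V$ of vectors, we say that $e$ is *active at $c$* if $|E(c,e)|\le r$ and some member of $V$ contains $c\cup\{e\}$.

**Lemma 3** *Suppose every $v\in V$ contains a candidate and satisfies (b). If at most $\Delta$ coordinates are active at each candidate, then*

$$|V|\le |L|^{2+k/r}(\Delta+1)^k.$$

**Proof:** We give each $v\in V$ a short description. Among the candidates contained in $v$, let $C$ consist of those of least cardinality. Start with $u$ equal to any member of $C$. Choose $c\in C$ to maximize $|c\setminus u|$. If $|c\setminus u|\ge r$, replace $u$ by $u\cup c$ and choose again; otherwise stop. By (b), there are at most $k/r$ replacements.

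Consider the final $u$ and $c$. We claim that every $e\in v\setminus(u\cup c)$ is active at $c$. Let $c'\in E(c,e)$. Then $c'\subseteq c\cup\{e\}\subseteq v$, so $|c'|\ge|c|$. Hence $c'$ is either $c\cup\{e\}$ or $(c\cup\{e\})\setminus\{e'\}$ for some $e'\in c$. In the second case $c'\in C$, and $e'\in u$ would give $|c'\setminus u|>|c\setminus u|$, contrary to the choice of $c$. So $e'\in c\setminus u$. Therefore $|E(c,e)|\le1+|c\setminus u|\le r$, as claimed.

Thus $v$ is the union of a sequence of $2+\lfloor k/r\rfloor$ candidates, with repetitions allowed, and of fewer than $k$ coordinates active at the last of them. ■

This lemma suggests a strategy: memorize positive examples, and guess a candidate only when $w$ coordinates are active at it. It remains to make each wrong guess yield a large amount of progress.

## 4. Using Negative Counterexamples

When a guessed candidate $c$ is refuted, we will obtain $w$ disjoint small sets $E(c,e)$, each of which is expected to contain a positive candidate. We record them as the edges of a hypergraph $G$. Every edge consists of at most $r$ candidates and one *token*, a symbol that belongs to no other edge. The token stands for the possibility that the expectation was wrong. Candidates may later be deleted from the edges, but tokens never are.

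For nonnegative edge weights $y$ and a set $Y$, write $\deg_y(Y)=\sum_{E\supseteq Y}y_E$. Define

$$F(y)=2\sum_{E\in G}y_E-\sum_{Y\neq\emptyset}s^{|Y|-1}\deg_y(Y)^2,\qquad \Phi(G)=\max_{y\ge0}F(y).$$

The tokens make $F$ strictly concave, so the maximizer is unique. Convex quadratic programs with integer data can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980), so the learner can compute it.

**Lemma 4** *Adding edges or deleting candidates does not decrease $\Phi(G)$. If a set $X$ meets every edge, then $\Phi(G)\le|X|$.*

**Proof:** A new edge may be given weight zero. Deleting a candidate removes some of the subtracted squares and leaves the others unchanged. For the last assertion, $\sum_E y_E\le\sum_{x\in X}\deg_y(\{x\})$, so

$$F(y)\le\sum_{x\in X}\left(2\deg_y(\{x\})-\deg_y(\{x\})^2\right)\le|X|.\quad■$$

Given $y$, put

$$z(Y)=s^{|Y|-1}\deg_y(Y),\qquad \bar z(E)=\sum_{\emptyset\ne Y\subseteq E}z(Y).$$

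Expanding the squares gives, for any weights $y$ and $u$,

$$F(y+u)-F(y)=2\sum_E u_E\,(1-\bar z(E))-\sum_{Y\ne\emptyset}s^{|Y|-1}\deg_u(Y)^2. \tag{1}$$

From now on $y$ is the maximizer. By (1), $\bar z(E)=1$ whenever $y_E>0$. Call a nonempty set $Y$ of candidates *heavy* if $z(Y)\ge2^{-r-2}$. Every heavy set lies in an edge, so there are at most $2^{r+1}|G|$ of them.

**Lemma 5** *Deleting all the members of a heavy set $Y$ increases $\Phi(G)$ by at least $s\,8^{-r-2}$.*

**Proof:** Let $F'$ be the objective after the deletion, so that $F'(y)\ge F(y)$. Let $u$ agree with $y$ on the edges that contained $Y$ and be zero elsewhere. Its total weight is $\deg_y(Y)$. (Degrees and $z$ refer to the hypergraph before the deletion. They are unchanged on sets disjoint from $Y$.)

If $u_E>0$ then $\bar z(E)=1$, and hence $1-\bar z(E\setminus Y)\ge z(Y)$. Moreover, summing over nonempty $Y'$ disjoint from $Y$ and using $\deg_u(Y')=\deg_y(Y\cup Y')$,

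$$\sum_{Y'}s^{|Y'|-1}\deg_u(Y')^2=s^{-|Y|}\sum_E u_E\sum_{Y'\subseteq E\setminus Y}z(Y\cup Y')\le s^{-|Y|}\deg_y(Y).$$

Take $\theta=s^{|Y|}z(Y)$ and apply (1) to the new hypergraph. This gives

$$F'(y+\theta u)-F'(y)\ge\left(2\theta z(Y)-\theta^2s^{-|Y|}\right)\deg_y(Y)=s\,z(Y)^3\ge s\,8^{-r-2}.\quad■$$

**Lemma 6** *Adding $w$ pairwise disjoint edges, none of which contains a heavy set, increases $\Phi(G)$ by at least $s$.*

**Proof:** A set containing a new token has $z=0$. So each new edge $E$ has $\bar z(E)\le2^{r+1}2^{-r-2}=\frac12$. It also has $\sum_{\emptyset\ne Y\subseteq E}s^{|Y|-1}\le K$, where $K=2^{r+1}s^r$. Give each new edge weight $1/(2K)$. By (1) and disjointness, the gain is at least

$$w\left(\frac1{2K}-\frac{K}{4K^2}\right)=\frac{w}{4K}=s.\quad■$$

## 5. The Learning Algorithm

The candidates are generated from a list $A$ of vectors called *anchors*.

```
Anchor(a):
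    Append a to A
    For each a' in A, including a itself
        If a ∩ a' has not been considered before then
            Query every parent of a ∩ a'
            Add a ∩ a' to L unless some answer is "no"
        Endif
    Endfor
End.
```

To *discard* a candidate is to delete it permanently from $L$ and from the edges of $G$. The learner also keeps a set $V$ of memorized positive vectors. A candidate is *wide* if at least $w$ coordinates are active at it with respect to $V$. Before each equivalence query, the hypothesis $h$ is rebuilt from three kinds of terms:

- the members of $V$;
- the vector $\bigcup_{c\in Y}c$, for each heavy set $Y$;
- the wide candidates.

```
Learn-Cautiously:
    Let A, L, G and V be empty
    While equivalence-query(h) returns a counterexample x do
        If h(x) = 0 then
            Call Settle(x)
            If it returns a vector v that contains a candidate then
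                Add v to V
            Else if it returns a vector v then
                Anchor(v); V = ∅
            Else
                V = ∅
            Endif
        Else if x contains every member of some heavy set Y then
            Discard every member of Y; V = ∅
        Else
            Let c ⊆ x be wide, with e_1, ..., e_w active at c
            For each i, add to G the edge E(c, e_i) ∪ {a new token}
            For each i, call Anchor(c ∪ {e_i})
            Discard c; V = ∅
        Endif
    Endwhile
    Output h
End.
```

The last branch is well defined because the members of $V$ are positive, so a negative counterexample contains none of them. If the oracle is good, then only negative candidates are discarded, by Lemma 2 and monotonicity. Consequently, every positive intersection of two anchors enters $L$ and stays there.

The list $L$ need not contain the minterms of $h_*$. The next lemma shows that the edges nevertheless have a small hitting set.

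**Lemma 7** *Suppose the oracle is good. At most $m2^g$ anchors arise from positive counterexamples. After $b$ negative counterexamples have been processed, some set of size at most $2m4^g+b\ell^2$ meets every edge of $G$.*

**Proof:** For the analysis, keep a sublist $A_t$ of $A$ for each minterm $t$. An arriving anchor joins $A_t$ if it contains $t$ but contains no vector $a\cap a'$ with $a,a'$ already in $A_t$, where $a=a'$ is allowed. Call its arrival *novel* if it joins some $A_t$.

Let $a_1,a_2,\ldots$ be the members of $A_t$ in order. Every anchor is a subset of an output of **Settle**, so $|a_1\setminus t|\le g$. The sets $a_j\cap a_1$ lie between $t$ and $a_1$. They are distinct, since $a_j\cap a_1=a_i\cap a_1$ with $i<j$ would give $a_j\supseteq a_i\cap a_1$. Hence $|A_t|\le2^g$, and there are at most $m2^g$ novel arrivals.

Let $W$ consist of the vectors $a\cap a'$ with $a$ and $a'$ in the same $A_t$. They are positive, so $W\subseteq L$, and $|W|\le m4^g$. An anchor that arises from a positive counterexample is positive and contains no candidate, so its arrival is novel. This proves the first assertion.

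Now consider a batch of edges created from a refuted candidate $c$. *Mark* the token of the $i$th edge if $c\cup\{e_i\}$ is negative or its arrival as an anchor is novel. The candidate $c$ lies below a member of $V$, so it is near, by Lemma 2. None of its parents was answered "no" when it entered $L$. By Lemma 1(3), it has fewer than $\ell^2$ negative parents. So at most $m2^g+b\ell^2$ tokens are marked in all.

Suppose that the $i$th token is not marked. Then $c\cup\{e_i\}$ contains a minterm $t$, and it contains $a\cap a'$ for some earlier members $a,a'$ of $A_t$. No other anchor of this batch contains $t$, because two anchors of the batch intersect in the negative vector $c$. Hence $a\cap a'$ was already in $L$ when the edge was formed. Since it is positive, it is not a subset of $c$, and so it belongs to $E(c,e_i)$. It is never discarded.

Thus $W$ together with the marked tokens meets every edge. ■

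**Theorem 8** *Let $0<p<1$ be fixed, let $mn$ be sufficiently large, and let $r$ be an integer with $1\le r\le\log\log m$. For every monotone DNF target with at most $m$ terms over $n$ variables, the following holds with probability at least $1-1/(mn)$. However the counterexamples are chosen,* **Learn-Cautiously** *identifies the target exactly, receives fewer than $m^{1-1/r^2}$ negative counterexamples, and runs in time*

$$(mn)^{O(1)}\,m^{O((\log\log m)/r)}.$$

**Proof:** Assume the oracle is good. Divide the run into *phases*, ending a phase whenever $V$ is reset. Only the last iteration of a phase can change $A$, $L$ or $G$. A vector added to $V$ is a subset of a positive counterexample, so it contains no term of the hypothesis then in use. In particular, it is not already in $V$, and it does not contain the union of a heavy set.

We first count the negative counterexamples. One that causes a heavy set to be discarded increases $\Phi(G)$ by at least $s\,8^{-r-2}$, by Lemma 5. Any other causes $w$ pairwise disjoint edges to be added. All the members of $E(c,e_i)$ are subsets of $c\cup\{e_i\}$, which lies below a member of $V$. So these edges contain no heavy set, and $\Phi(G)$ increases by at least $s$, by Lemma 6. Initially $\Phi(G)=0$. By Lemmas 4 and 7, after $b$ negative counterexamples,

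$$b\left(\ell^2+3\cdot4^gm^{1/r^2}\right)\le\Phi(G)\le2m4^g+b\ell^2.$$

Hence $b\le\frac23m^{1-1/r^2}$ at all times.

We next count the phases. By Lemma 7 and the bound on $b$, there are at most $N=m(2^g+w)$ anchors. So at most $N^2$ vectors ever become candidates. Every phase but the last ends with a new anchor or a discarded candidate, so there are at most $N^2+N+1$ phases.

Within a phase, a new member of $V$ activates coordinates only at the candidates it contains, and fewer than $k$ at each. Once a candidate is wide, no later member of $V$ in that phase contains it. So fewer than $w+k$ coordinates are ever active at a candidate, and Lemma 3 gives

$$|V|\le N^{4+2k/r}(w+k)^k.$$

Every iteration of a phase but its last enlarges $V$. The algorithm therefore halts, and it halts only with a correct hypothesis. Its running time is polynomial in $n$, $N$ and this bound on $|V|$.

Finally, $r\le\log\ell$ and $\log s=O(g+(\log m)/r^2)$. Hence

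$$\log w=O\!\left(g\log\ell+\frac{\log m}{r}\right),\qquad\log N=O(\log m+g\log\ell).$$

Since $g\log^2\ell=O(\ell)$, the logarithm of the running time is $O(\ell+(\log\ell)(\log m)/r)$. If $\log m\le\sqrt\ell$, this is $O(\ell)$. Otherwise $\log\ell\le2\log\log m$. The stated bound follows in both cases. ■

## 6. Hiding Exceptions Among the Missing Answers

To see why guessing is necessary, delete $k$ variables from the formula $x_1+\cdots+x_n$. The change affects fewer than $2^k$ vectors, so with probability at least $p^{2^k}$ no membership query can detect it. A learner that never risks a negative counterexample must then rule out the possible sets of deleted variables one at a time. For $k$ slightly below $\log\log m$, we will pack many such exceptions into an $m$-term formula, so that many of them are undetectable.

In this section $k$ is a free parameter, and the equivalence oracle returns the first counterexample in a fixed order of the sample space.

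**Lemma 9** *Fix the blind vectors and the learner's coin flips. Let $f$ and $f'$ be distinct functions that agree on all answered vectors, and let $x$ be the first vector on which they differ. Suppose the learner finishes within $T$ equivalence queries on target $f$. Then $x$ is a counterexample in that run, or is among the first $T$ counterexamples in the run on target $f'$.*

**Proof:** The runs coincide until some hypothesis $h$ receives different replies. This happens within $T$ equivalence queries, since a hypothesis that is correct for $f$ is incorrect for $f'$. If $h$ erred on a vector preceding $x$, the two replies would be equal. At $x$, it disagrees with exactly one of $f$ and $f'$. So one of the replies is $x$. ■

**Lemma 10** *Let $1\le r<k\le\nu\le n$ be integers, and put*

$$\alpha=\nu^{-1/(r+1)},\qquad B=\lfloor\alpha(\nu/k)^r\rfloor,\qquad\beta=\tfrac14Bp^{2^k},\qquad T=\frac1{20B}\binom\nu k.$$

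*Suppose $\alpha k^r\le1/100$ and $\beta\ge25$. There is an order of the sample space such that every learner has a monotone target with at most $60\nu^r$ terms on which, with probability at least $9/10$, it receives more than $\beta$ negative counterexamples or fails to finish within $T$ equivalence queries.*

**Proof:** Every term of every target will contain the last $n-\nu$ variables. All the targets are then zero outside one subcube, whose vectors we identify with the subsets of $\{1,\ldots,\nu\}$. Take any order that lists the $k$-element subsets first.

Choose *blocks* $Z_1,\ldots,Z_B$ independently and uniformly among the $k$-element subsets. Let $f(v)=1$ if and only if $|v|\ge r$ and no block contains $v$. This function is monotone. Define $f_i$ in the same way with block $i$ omitted.

*The target is usually small.* There are at most $\nu^r$ minterms of size $r$. Suppose $t$ is a minterm of size $j>r$. Each of its $j$ children lies in a block, and no two lie in the same block, because their union is $t$. So the expected number of minterms of size $j$ is at most

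$$\nu^j\left(B(k/\nu)^{j-1}\right)^j\le\left(\nu\alpha(k/\nu)^{j-1-r}\right)^j.$$

This equals $\nu^r$ for $j=r+1$, and it is at most $(\alpha k)^j\le100^{-j}$ for larger $j$. The expected number of minterms is therefore at most $3\nu^r$. With probability at least $19/20$, there are at most $60\nu^r$.

*Many blocks are hidden.* Call a block *isolated* if it shares fewer than $r$ elements with each other block. A block fails to be isolated with probability at most $B\binom kr(k/\nu)^r\le\alpha k^r\le1/100$. So, except with probability $1/50$, at least half the blocks are isolated.

Call an isolated block *hidden* if all its subsets of size at least $r$ are blind. Given the blocks, these events concern disjoint sets of vectors. They are therefore independent, and each has probability at least $p^{2^k}$. If half the blocks are isolated, the expected number of hidden blocks is at least $2\beta$. By the Chernoff bound, more than $\beta$ are hidden except with probability $e^{-\beta/4}<1/100$.

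*Each hidden block costs a negative counterexample.* The run on target $f_i$ is independent of $Z_i$. So $Z_i$ is among its first $T$ counterexamples with probability at most $T/\binom\nu k$. Except with probability $1/20$, this happens for no $i$.

Suppose that it happens for no $i$, and that the learner finishes on $f$ within $T$ equivalence queries. If $Z_i$ is hidden, then $f$ and $f_i$ differ only on blind subsets of $Z_i$, and the first of these in the order is $Z_i$ itself. By Lemma 9, $Z_i$ is a counterexample in the run on $f$. It is negative, and different hidden blocks give different counterexamples.

Thus the learner finishes within $T$ equivalence queries with at most $\beta$ negative counterexamples with probability at most $\frac1{50}+\frac1{100}+\frac1{20}=0.08$. Conditioned on $f$ having at most $60\nu^r$ terms, this probability is below $1/10$. The same bound must hold for some particular such $f$. ■

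**Theorem 11** *Let $0<p<1$ be fixed and let $m$ be sufficiently large. Let $r\ge1$ be an integer and $n\ge m^{1/r}$. Every learner has a monotone DNF target with at most $m$ terms on which, with probability at least $9/10$, it receives at least $m^{1-1/r^2}$ negative counterexamples or fails to finish within*

$$m^{(1-o(1))(\log\log m)/r-1}$$

*equivalence queries. The $o(1)$ term depends only on $m$.*

**Proof:** Put $\lambda=\log\log m$ and $k=\lfloor\lambda-4\log\lambda\rfloor$. We prove the bound $m^{(k-1)/r-1}$. This is less than 1 if $r\ge k$, so assume $r<k$.

Apply Lemma 10 with $\nu=\lfloor(m/60)^{1/r}\rfloor$, so that $\log\nu=(\log m)/r-O(1)$. Then $\log(1/\alpha)=\Omega((\log m)/\lambda^2)$, while $r\log k=O(\lambda\log\lambda)$. Hence $k\le\nu$ and $\alpha k^r\le1/100$. Since $2^k\le(\log m)/\lambda^4$,

$$\log\beta\ge\left(1-\frac1{r(r+1)}-O(\lambda^{-4})\right)\log m.$$

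Now $\frac1{r^2}-\frac1{r(r+1)}=\frac1{r^2(r+1)}\ge\lambda^{-3}$, so $\beta\ge25\,m^{1-1/r^2}$ for large $m$. Finally $B\le m$, so

$$T\ge\frac{(\nu/k)^k}{20m}\ge m^{(k-1)/r-1}.\quad■$$

## 7. Learning Without Guessing

The simplest cautious learner starts with the empty formula and adds the single term **Reduce**$(x,d)$ for each counterexample $x$. Its hypotheses always imply the target. We now allow $\epsilon=1-p$ to vary.

**Lemma 12** *Suppose $n\ge2$ and $\epsilon(2^d-1)/d\ge\ln(2m^2n^2)$. With probability at least $1-1/(mn)$, this learner finishes within $mn^d+1$ equivalence queries and in time $(mn^d)^{O(1)}$.*

**Proof:** Let $t$ be a minterm, and let $v\supseteq t$ have $|v\setminus t|=j\ge d$. The number of positive vectors obtained by deleting between 1 and $d$ elements of $v\setminus t$ is

$$\sum_{i=1}^d\binom ji\ge\frac jd\sum_{i=1}^d\binom di=\frac jd(2^d-1).$$

All of them are blind with probability at most $(2m^2n^2)^{-j}$. The sum over $t$ and $v$ is at most $m\sum_{j\ge1}(2m^2n)^{-j}\le1/(mn)$.

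Outside this event, every output of **Reduce** consists of a minterm and fewer than $d$ further elements. There are at most $mn^d$ such vectors, and none is output twice. ■

**Theorem 13** *Let $n\le m\le n^{O(1)}$ and $1/n\le\epsilon\le1/2$, and put $\kappa=\log(1/\epsilon)+\log\log n$. To learn monotone DNF formulas with at most $m$ terms, with success probability at least $1/2$ and no negative counterexample, $n^{(1+o(1))\kappa}$ equivalence queries are necessary and sufficient.*

**Proof:** The least $d$ allowed in Lemma 12 is $(1+o(1))\kappa$. Since $\kappa\to\infty$, this gives the upper bound.

For the lower bound, apply Lemma 10 with $r=1$, $\nu=\lfloor n/60\rfloor$ and $k=\lfloor\kappa\rfloor-4$. Then $k=O(\log n)$ and $B=\lfloor\sqrt\nu/k\rfloor$. Since $p\ge4^{-\epsilon}$ and $2^k\le(\log n)/(16\epsilon)$, we have $p^{2^k}\ge n^{-1/8}$. So the hypotheses of the lemma hold for large $n$, and $T\ge(\nu/k)^k/(20B)=n^{(1-o(1))\kappa}$. ■

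The same learner covers the case of few variables, which completes the trade-off.

**Corollary 14** *Let $0<p<1$ be fixed, let $m$ be sufficiently large, and let $n\ge2$ and $1\le b<m$. Put*

$$\tau=\log\log m\cdot\min\left\{\log n,\ \sqrt{\log m\cdot\log(m/b)}\right\}.$$

*Learning with success probability at least $1/2$ and fewer than $b$ negative counterexamples is possible in time $(mn)^{O(1)}2^{O(\tau)}$, and requires $2^{\Omega(\tau)}/m$ equivalence queries.*

**Proof:** Write $b=m^{1-1/\rho^2}$ with $\rho\ge1$, so that the square root equals $(\log m)/\rho$. If $\log n$ is the smaller term, then $n\le m$, and we use Lemma 12 with $d=O(\log\log m)$. Otherwise we use Theorem 8 with $r=\lfloor\min\{\rho,\log\log m\}\rfloor$. For the lower bound, use Theorem 11 with $r=\lceil\max\{\rho,(\log m)/\log n\}\rceil$. ■

## 8. Future Directions

Theorems 8 and 11 differ by a constant factor in the exponent, and we have closed that gap only in the setting of Theorem 13. Theorem 8 also treats $p$ as a constant. Lemma 10 applies to every $p$, and it would be interesting to match it throughout the trade-off when $\epsilon$ is as small as $1/n$.

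Our algorithm uses $m$ to decide how much evidence justifies a guess. We do not know whether the same trade-off can be achieved when $m$ is unknown.

The question of this paper can be asked of any class that is learnable with one-sided error from a reliable teacher. Lemma 9 does not depend on the class. It gives a lower bound whenever a small concept can carry many unpredictable exceptions, each confined to few vectors. Which other natural classes have this property?

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319-342.

Angluin, D., Frazier, M., & Pitt, L. (1992). Learning conjunctions of Horn clauses. *Machine Learning, 9*, 147-164.

Angluin, D., & Slonim, D. K. (1994). Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. *Machine Learning, 14*, 7-26.

Balogh, J., Morris, R., & Samotij, W. (2015). Independent sets in hypergraphs. *Journal of the American Mathematical Society, 28*, 669-709.

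Balogh, J., & Samotij, W. (2020). An efficient container lemma. *Discrete Analysis*. arXiv:1910.09208.

Bshouty, N. H., & Eiron, N. (2002). Learning monotone DNF from a teacher that almost does not answer membership queries. *Journal of Machine Learning Research, 3*, 49-57.

Campos, M., & Samotij, W. (2024). Towards an optimal hypergraph container lemma. arXiv:2408.06617.

Feldman, V., & Shah, S. (2009). Separating models of learning with faulty teachers. *Theoretical Computer Science, 410*, 1903-1912.

Hanneke, S., Mehrotra, A., Velegkas, G., & Zampetakis, M. (2026). What is learnable in Valiant's theory of the learnable? arXiv:2605.13840.

Helmbold, D. P., Littlestone, N., & Long, P. M. (2000). Apple tasting. *Information and Computation, 161*, 85-139.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics, 41*, 167-172.

Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics, 20*(5), 223-228.

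Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*, 285-318.

Saxton, D., & Thomason, A. (2015). Hypergraph containers. *Inventiones Mathematicae, 201*, 925-992.

Sayedi, A., Zadimoghaddam, M., & Blum, A. (2010). Trading off mistakes and don't-know predictions. In *Advances in Neural Information Processing Systems 23*.

Simon, H. U. (2004). How many missing answers can be tolerated by query learners? *Theory of Computing Systems, 37*, 77-94.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM, 27*, 1134-1142.
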